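# SHARP LOWER BOUNDS FOR SECOND ORDER APPROXIMATION BY M-STATISTICS, WITH APPLICATION TO L-STATISTICS

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Let $T$ be a functional with a two-term von Mises expansion at a distribution $F$, with influence curve $V\ne0$ and kernel $Q$. Let $S$ also have such an expansion, and let it be obtained from a fixed number $m$ of estimating equations. For i.i.d. samples we find the least dispersed limit law that $n(T(F_n)-S(F_n))$ can have. Up to a shift, it arises by compressing $Q$ to the orthogonal complement of $V$ and deleting the $m-1$ extreme eigenvalues of each sign. An M-statistic with a quadratic loss, depending on $F$, attains it.

The minimum variance is $O(m^{-3})$ if $F$ is continuous and $Q$ is a bounded form in the Kolmogorov norm or its usual weighted versions. For smoothly trimmed L-statistics at a smooth $F$, it is asymptotic to an explicit positive multiple of $m^{-3}$. For these statistics we also find the optimum under translation equivariance and, in the symmetric case, under location-scale equivariance.

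Finally, near any $F$ with a positive continuous density, exact representation of an L-functional whose score is a nonzero step function with $r$ jumps takes $r+1$ equations, smooth or not. Thus two equations match the trimmed mean to $o_p(n^{-1})$, but three are needed to reproduce it.

## 1. Introduction

Let $F_n$ be the empirical distribution function (d.f.) of independent observations $X_1,\dots,X_n$ from $F$. Jaeckel (1971) found that, at a given symmetric $F$, a smooth L-statistic $T_L(F_n)$ lies within $O_p(n^{-1})$ of a suitable M-statistic $T_M(F_n)$. Boos (1977) expanded both statistics as far as the quadratic term. He showed that the kernel of the M-statistic has one positive and one negative eigenvalue. His Theorem 5 states that

$$n\,(T_L(F_n)-T_M(F_n))\xrightarrow{d}\sum_k\lambda_kZ_k^2, \tag{1.1}$$

where the $Z_k$ are independent standard normal variables and the $\lambda_k$ are the eigenvalues of the difference $Q_D$ of the two kernels. He also noticed that estimating scale alters the kernel of an M-statistic without altering its influence curve, and he ended by suggesting that simultaneous estimation schemes be tried.

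Auxiliary parameters therefore offer a way to improve (1.1), and we determine how far this can go. For smooth trimmed scores, each added equation can remove the largest positive and the most negative of the remaining $\lambda_k$. No translation equivariant system with a second order expansion does better. With $m$ equations the limiting standard deviation can be reduced to order $m^{-3/2}$ and no further. Like Jaeckel's equation, the optimal equations depend on $F$. Throughout, $m$ is held fixed as $n\to\infty$.

Second order expansions are known for many particular M-statistics, including one-step versions (Jurečková and Sen (1990)) and studentized versions (Omelka (2010)). We know of no earlier bound for the limit in (1.1) that covers all systems of a given size.

The number of parameters needed to represent a functional *exactly* has been studied as its identification or elicitation complexity. That work rests on the convexity, and indeed flatness, of the level sets of an M-functional (Osband (1985), Frongillo and Kash (2021), Finocchiaro, Frongillo and Waggoner (2021)). We start from the same fact. Frongillo and Kash obtained sharp lower bounds for Bayes risks, which among L-functionals correspond to monotone scores. The trimmed mean is not of this kind. Fissler and Ziegel (2020) showed that three parameters suffice for it. Wang and Wei (2020) showed that it cannot be identified alone, or together with just one of its two quantiles. Our Theorem 4 excludes every system of two equations.

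Section 2 gives the general bound and a statistic attaining it. Section 3 shows that the variance bound is $O(m^{-3})$ for all bounded second differentials in the norms used by Boos. Section 4 treats L-statistics, first with smooth scores and then with step scores.

## 2. The lower bound

Let $H$ be the Hilbert space of $h\in L_2(F)$ with $\int h\,dF=0$, and let $H_b$ consist of its bounded members. Put $\Delta_h(x)=\int_{(-\infty,x]}h\,dF$. If $\|h\|_\infty<1$, then $F_h=F+\Delta_h$ is a d.f.

A *kernel* is a symmetric $Q\in L_2(F\times F)$ with $\int Q(\cdot,y)\,dF(y)=0$. We also regard it as a self-adjoint Hilbert–Schmidt operator on $H$, and write $Q[h,g]=\langle Qh,g\rangle$ and $Q[h]=Q[h,h]$. If its eigenvalues are $\lambda_k$, then

$$\frac1n\sum_{i\ne j}Q(X_i,X_j)\xrightarrow{d}W(Q)=\sum_k\lambda_k(Z_k^2-1) \tag{2.1}$$

(Gregory (1977); Serfling (1980), Section 5.5.2). The variance $2\sum\lambda_k^2$ of $W(Q)$ is the criterion used by Boos.

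**DEFINITION.** $T$ has the *expansion* $(V,Q)$ at $F$ if $V\in H$, $Q$ is a kernel,

$$T(F_{th})=T(F)+t\langle V,h\rangle+t^2Q[h]+o(t^2),\quad t\to0, \tag{2.2}$$

for each $h\in H_b$, and for some constant $c$,

$$T(F_n)=T(F)+\frac1n\sum_iV(X_i)+\frac1{n^2}\sum_{i\ne j}Q(X_i,X_j)+\frac cn+o_p(n^{-1}). \tag{2.3}$$

These correspond to the two consequences of a second differential given in Lemma 2 and Theorem 1 of Boos (1977). The constant $c$ absorbs the diagonal terms.

**DEFINITION.** $S$ is *determined by $m$ equations* at $F$ if there are $\delta\in(0,1)$ and an $F$-integrable $\psi:\mathbb R\to\mathbb R^m$ such that

$$S(F_h)=S(F)\quad\text{whenever } h\in H_b,\ \ \|h\|_\infty<\delta,\ \ \int\psi h\,dF=0. \tag{2.4}$$

Suppose that, for $G$ near $F$, $S(G)$ is a function of the only root $\theta(G)$ in some fixed set of the $m$ equations $\int\psi(x,\theta)\,dG(x)=0$. Then (2.4) holds with $\psi=\psi(\cdot,\theta(F))$. No continuity in $x$ or $\theta$ is needed. A preliminary estimate counts through its own equations. Thus Proposal 2 of Huber (1964) has $m=2$, and an M-functional scaled by the interquartile range has $m=3$.

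**LEMMA 1.** *Suppose that $S$ satisfies (2.2) with $(V,Q_S)$ and is determined by $m$ equations at $F$. Then there is a closed subspace $E\subset H$ of codimension at most $m$ on which $\langle V,h\rangle=0$ and $Q_S[h]=0$.*

**PROOF.** Let $E_0=\{h\in H_b:\int\psi h\,dF=0\}$ and let $E$ be its closure. By (2.2) and (2.4), both quantities vanish on $E_0$, and hence on $E$. We have $H_b=E_0+Y$ with $\dim Y\le m$. The space $E+Y$ is closed and dense, so it equals $H$. □

Let $\lambda_1^+(A)\ge\lambda_2^+(A)\ge\cdots$ be the positive eigenvalues of a kernel $A$, followed by zeros if there are only finitely many. Put $\lambda_k^-(A)=\lambda_k^+(-A)$. Let $A^{(r)}$ be the kernel left when the terms belonging to $\lambda_1^\pm,\dots,\lambda_r^\pm$ are deleted from the spectral decomposition of $A$. We say that $R$ *dominates* $B$ if $\lambda_k^\pm(R)\ge\lambda_k^\pm(B)$ for both signs and all $k$.

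**LEMMA 2.** *Let $A$, $B$ and $R$ be kernels.*

*(a) Let $E\subset E_1$ be closed subspaces, with $E$ of codimension at most $r$ in $E_1$. If the range of $A$ lies in $E_1$ and $R[h]=A[h]$ on $E$, then $R$ dominates $A^{(r)}$.*

*(b) If $R$ dominates $B$, then $\mathrm E\,\varphi(W(R))\ge \mathrm E\,\varphi(W(B))$ for every convex $\varphi$.*

*(c) There are $a_j,b_j$, each a finite linear combination of eigenfunctions of $A$ with nonzero eigenvalues, such that*

$$A[h]-A^{(r)}[h]=\sum_{j=1}^r\langle a_j,h\rangle\langle b_j,h\rangle. \tag{2.5}$$

**PROOF.** (a) This is Cauchy's interlacing argument. If $\lambda_{k+r}^+(A)>0$, the corresponding first $k+r$ eigenfunctions span a subspace of $E_1$, which meets $E$ in dimension at least $k$. On the intersection, $R[h]\ge\lambda_{k+r}^+(A)\|h\|^2$. The minimax principle gives $\lambda_k^+(R)\ge\lambda_{k+r}^+(A)$. The same argument applies to $-A$ and $-R$.

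(b) Write $W(R)=\sum\mu_iY_i$ with $Y_i=Z_i^2-1$. Then $W(B)$ is distributed as $\sum p_i\mu_iY_i$ for some $p_i\in[0,1]$. Take independent Bernoulli$(p_i)$ variables $\epsilon_i$, independent of the $Y_i$, and put $U=\sum\epsilon_i\mu_iY_i$. All the series converge in $L_2$, and

$$\sum p_i\mu_iY_i=\mathrm E\{U\mid (Y_i)\},\qquad U=\mathrm E\{W(R)\mid(\epsilon_i),(\epsilon_iY_i)\}.$$

Apply Jensen's inequality twice.

(c) Let $e_j^\pm$ be the normalized eigenfunctions. Take

$$a_j=(\lambda_j^+)^{1/2}e_j^++(\lambda_j^-)^{1/2}e_j^-,\qquad b_j=(\lambda_j^+)^{1/2}e_j^+-(\lambda_j^-)^{1/2}e_j^-,$$

omitting any term whose eigenvalue is zero. □

Let $T$ and $S$ have expansions $(V,Q)$ and $(V_S,Q_S)$. Unless $S(F)=T(F)$ and $V_S=V$, we have $n|T(F_n)-S(F_n)|\to\infty$ in probability. If these two equalities hold and $S$ is determined by $m$ equations at $F$, we call $S$ an *$m$-equation approximation* to $T$, with *error kernel* $R=Q-Q_S$. In that case, for some constant $c$,

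$$n\,(T(F_n)-S(F_n))\xrightarrow{d}c+W(R). \tag{2.6}$$

Adding $c/n$ to $S(F_n)$ removes the constant, so we compare the laws of $W(R)$.

**THEOREM 1.** *Let $T$ have the expansion $(V,Q)$ at $F$, with $V\ne0$. Let $P$ be the orthogonal projection onto $V^\perp$, put $A=PQP$, and let $m\ge1$.*

*(a) The error kernel of every $m$-equation approximation to $T$ dominates $A^{(m-1)}$. In particular, the variance of the limit (2.6) is at least*

$$\sigma_m^2=2\sum_{k\ge m}\left[\lambda_k^+(A)^2+\lambda_k^-(A)^2\right]. \tag{2.7}$$

*(b) Some $m$-equation approximation has error kernel exactly $A^{(m-1)}$. It may be taken to be $T(F)$ plus one coordinate of the minimizer of $\int\rho(x,\theta)\,dG(x)$, where $\rho$ is quadratic in $\theta\in\mathbb R^m$.*

**PROOF.** (a) The subspace $E$ of Lemma 1 lies in $V^\perp$ and has codimension at most $m-1$ there. On $E$ we have $R[h]=Q[h]=A[h]$. Apply Lemma 2(a).

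(b) Put $a_0=V$ and $b_0=(I+P)QV/\|V\|^2$. Since $h-Ph=\langle V,h\rangle V/\|V\|^2$,

$$Q[h]-A[h]=Q[h-Ph,\,h+Ph]=\langle a_0,h\rangle\langle b_0,h\rangle .$$

Together with (2.5), this gives

$$Q[h]-A^{(m-1)}[h]=\sum_{j=0}^{m-1}\langle a_j,h\rangle\langle b_j,h\rangle. \tag{2.8}$$

Let $a=(a_0,\dots,a_{m-1})'$. Let $B(x)$ be the symmetric matrix whose initial row and column are $(b_0(x),\dots,b_{m-1}(x))$ and whose other entries are zero. Define

$$\rho(x,\theta)=\tfrac12\theta'(I-B(x))\theta-\theta'a(x).$$

Use a bar for integration with respect to $G$. If the integrals exist and $\|\bar B\|<1/2$, the unique minimizer is

$$\theta(G)=(I-\bar B)^{-1}\bar a=\bar a+\bar B\bar a+O(\|\bar B\|^2|\bar a|).$$

For other $G$ put $\theta(G)=0$. The functional $S=T(F)+\theta_0$ satisfies (2.4) with $\psi=a$. Moreover,

$$S(G)=T(F)+\bar V+\sum_{j=0}^{m-1}\bar a_j\bar b_j+O(\|\bar B\|^2|\bar a|).$$

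The remainder is $O(|t|^3)$ at $F_{th}$ and $O_p(n^{-3/2})$ at $F_n$. The law of large numbers handles the diagonal terms. Hence $S$ has an expansion whose quadratic form is (2.8). □

**REMARKS.** (i) By Lemma 2(b), the statistic in (b) minimizes $\mathrm E\,\varphi(W(R))$ for all convex $\varphi$ at once.

(ii) Up to a term $c/n$, agreement to $o_p(n^{-1})$ is possible if and only if $A$ has fewer than $m$ eigenvalues of each sign.

(iii) For exact representation, requiring a loss function rather than a system of equations can raise the number of parameters without bound (Jia (2026)). At second order it costs nothing.

(iv) Some regularity of $S$ is indispensable in (a). If $\phi$ is a bounded Borel injection whose values are linearly independent over the rationals, the single average $\int\phi\,dF_n$ determines $F_n$, and hence $T(F_n)$.

## 3. Bounded second differentials

Let $q$ be positive and continuous on $(0,1)$, nondecreasing on $(0,\frac12]$ and nonincreasing on $[\frac12,1)$. Suppose that $c_q=\int_0^1q^{-2}\,du<\infty$, and put

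$$\|\Delta\|_{q(F)}=\sup_{0<F(x)<1}|\Delta(x)|/q(F(x)).$$

This covers the Kolmogorov norm and the weights $q(u)=[u(1-u)]^{1/2-\delta}$, $0<\delta<\frac12$, used by Boos. We show that boundedness of the second differential in such a norm is enough to control $\sigma_m^2$.

We use Grothendieck's theorem in the following form (Pisier (2012), Section 2). For every bounded real bilinear form $\Phi$ on $C[0,1]\times C[0,1]$ there are probability measures $\mu_1,\mu_2$ such that

$$|\Phi(v,w)|\le K_G\|\Phi\|\,\|v\|_{L_2(\mu_1)}\|w\|_{L_2(\mu_2)},$$

where $K_G<2$ is an absolute constant. The partition argument below is the familiar one of Birman and Solomyak (1967).

**THEOREM 2.** *In the setting of Theorem 1, let $F$ be continuous and suppose that*

$$|Q[h,g]|\le\kappa\,\|\Delta_h\|_{q(F)}\|\Delta_g\|_{q(F)},\qquad h,g\in H. \tag{3.1}$$

*Then $\lambda_k^\pm(Q)\le2\kappa c_qk^{-2}$ for all $k$, and $\sigma_m^2\le22\,\kappa^2c_q^2\,m^{-3}$ for all $m$.*

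**PROOF.** Associate with $h$ the function

$$y(u)=\int_0^uh(F^{-1}(s))\,ds. \tag{3.2}$$

This identifies $H$ with the absolutely continuous $y$ for which $y(0)=y(1)=0$ and $y'\in L_2$. We have $\|h\|^2=\int y'^2$ and $\Delta_h=y\circ F$. If $y$ vanishes at both ends of an interval $I$, then

$$\frac{y(u)^2}{q(u)^2}\le\int_Iq^{-2}\int_Iy'^2,\qquad u\in I. \tag{3.3}$$

To see this, apply the Schwarz inequality between $u$ and the left end of $I$ if $u\le\frac12$, or the right end if $u>\frac12$, and use the monotonicity of $q$. The same argument shows that $y/q$ belongs to the space $C_0$ of continuous functions vanishing at $0$ and $1$.

The functions $y/q$ are dense in $C_0$. By (3.1), $Q$ therefore defines a bilinear form $\Phi$ on $C_0$ of norm at most $\kappa$. Choose $\zeta_j\in C_0$ with $0\le\zeta_j\le1$ and $\zeta_j=1$ on $[1/j,1-1/j]$. Apply Grothendieck's theorem to $\Phi(\zeta_jv,\zeta_jw)$, and let $\mu$ be a weak limit point of the resulting measures $(\mu_1+\mu_2)/2$. Since $\zeta_jv\to v$ uniformly for $v\in C_0$,

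$$|Q[h]|\le2\kappa\int(y/q)^2\,d\mu. \tag{3.4}$$

The measure $\mu+c_q^{-1}q^{-2}du$ has mass 2. Its quantiles give at most $k-1$ points that cut $(0,1)$ into open intervals $I$ of mass at most $2/k$. Each of these satisfies $\mu(I)\int_Iq^{-2}\le c_qk^{-2}$. If $y$ vanishes at the cut points, (3.3) and (3.4) give

$$|Q[h]|\le2\kappa c_qk^{-2}\|h\|^2.$$

This holds on a subspace of codimension at most $k-1$, which proves the first assertion. Lemma 2(a) with $r=0$ shows that $Q$ dominates $A$. Hence

$$\sigma_m^2\le16\kappa^2c_q^2\sum_{k\ge m}k^{-4}\le\tfrac{64}3\kappa^2c_q^2m^{-3}.\qquad\square$$

**REMARK.** Under (3.1), the summability of the eigenvalues assumed in Boos's Theorem 1 is automatic. The order $m^{-3}$ cannot be improved, by Theorem 3(c) below.

**EXAMPLE.** Let $T(G)=\iint I(x+y>0)\,dG(x)\,dG(y)$ be the Wilcoxon functional, and let $F$ be uniform on $(-\frac12,\frac12)$. Then, almost everywhere,

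$$Q(x,y)=I(x+y>0)-\tfrac12-x-y=\sum_{k\ge1}\frac{\sin2\pi k(x+y)}{\pi k}.$$

Thus $\lambda_k^\pm(Q)=1/(2\pi k)$, and interlacing gives $\sigma_m^2\sim1/(\pi^2m)$. So (3.1) cannot be omitted from Theorem 2.

## 4. L-statistics

### 4.1. Introduction

From now on $F$ has a positive continuous density $f$ on the line, and $\xi_u=F^{-1}(u)$. The score $J$ is right continuous, of bounded variation on $(0,1)$, and not identically zero. We call it *trimmed* if it vanishes near $0$ and $1$. Put

$$T_L(G)=\int_0^1G^{-1}(u)J(u)\,du,\qquad K(v)=\int_0^vJ(u)\,du,$$

and assume that the integral $T_L(F)$ converges absolutely. We use the standard identity

$$T_L(G)-T_L(F)=-\int[K(G(x))-K(F(x))]\,dx. \tag{4.1}$$

Let $V$ be the primitive of $J\circ F$ with $\int V\,dF=0$. The next lemma is essentially known. The kernel is formula (4.37) of Boos (1977), and the quadratic approximation goes back to Vervaat (1972).

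**LEMMA 3.** *If $J$ is trimmed, $T_L$ has the expansion $(V,Q_L)$ at $F$, where*

$$Q_L[h]=-\frac12\int\frac{\Delta_h(\xi_u)^2}{f(\xi_u)}\,dJ(u). \tag{4.2}$$

**PROOF.** Since $K(v)=\int(v-u)_+\,dJ(u)$,

$$K(G)-K(F)-J(F)(G-F)=\int(G-u)\,[I(G\ge u)-I(F\ge u)]\,dJ(u).$$

Integrating in $x$ and using (4.1), we obtain

$$T_L(G)-T_L(F)-\int V\,dG=-\int\left[\int_{G^{-1}(u)}^{\xi_u}(G(x)-u)\,dx\right]dJ(u).$$

Take $G=F_{th}$ with $\varepsilon=|t|$, or take $G=F_n$ with $\varepsilon=n^{-1/2}$ and read order symbols in probability. In both cases $\Delta=G-F$ is uniformly $O(\varepsilon)$, and its oscillation on intervals of length $O(\varepsilon)$ is uniformly $o(\varepsilon)$. Thus

$$G(x)-u=\Delta(\xi_u)+f(\xi_u)(x-\xi_u)+o(\varepsilon)$$

for $x-\xi_u=O(\varepsilon)$, uniformly for $u$ in the support of $dJ$. It follows that $G^{-1}(u)=\xi_u-\Delta(\xi_u)/f(\xi_u)+o(\varepsilon)$, and that the inner integral is $\Delta(\xi_u)^2/(2f(\xi_u))+o(\varepsilon^2)$. The resulting kernel is bounded, so its diagonal terms obey the law of large numbers. □

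### 4.2. Smooth scores

In this subsection we assume in addition that

**(S)** $J$ is trimmed and twice continuously differentiable, $\int J\,du=1$, $f$ is continuously differentiable, and $\ell_1=-f'/f\in L_2(F)$.

Place the origin so that $T_L(F)=0$. By the *symmetric case* we mean that, further, $f$ is even, $J(u)=J(1-u)$, and $\ell_2(x)=x\ell_1(x)-1\in L_2(F)$.

Let $\mathcal C$ be the set of twice continuously differentiable members of $H$ whose derivatives have compact support. It contains $V$ and $1-V'$. For $\phi\in\mathcal C$, integration by parts gives $\langle\phi,\ell_1\rangle=\mathrm E\,\phi'(X)$ and, in the symmetric case, $\langle\phi,\ell_2\rangle=\mathrm E\,X\phi'(X)$. In particular $\langle V,\ell_1\rangle=1$. Define

$$Q_M[h]=\langle V,h\rangle\,\big\langle1-V'+\tfrac12\mathrm E\{V''(X)\}V,\ h\big\rangle,\qquad Q_D=Q_L-Q_M. \tag{4.3}$$

In the symmetric case $Q_D$ is the kernel in (1.1). In that case we also put

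$$d(x)=\big(1+\mathrm E\,XV''(X)\big)V(x)-xV'(x). \tag{4.4}$$

This is an odd member of $\mathcal C$. It is not zero, since otherwise $V$ would be a multiple of a power of $x$ on $(0,\infty)$. As $V$ is constant for large $x$, that would force $V'\equiv0$.

**LEMMA 4.** *If an $m$-equation approximation to $T_L$ is translation equivariant, its error kernel satisfies $R\ell_1=0$. In the symmetric case, if it is also scale equivariant, then $R\ell_2=0$.*

**PROOF.** Let $U_n=n(T_L(F_n)-S(F_n))$, and let $\ell$ be $\ell_1$ or $\ell_2$. Let $R$ have eigenvalues $\lambda_k$ and eigenfunctions $e_k$. Truncation of the spectral expansion and the central limit theorem show that (2.6) holds jointly with $n^{-1/2}\sum\ell(X_i)\xrightarrow{d}Z$. Here $Z,Z_1,Z_2,\dots$ are jointly normal and $\mathrm{Cov}(Z,Z_k)=\langle\ell,e_k\rangle$.

Replace each $X_i$ by $X_i+n^{-1/2}$ if $\ell=\ell_1$, or by $X_i\exp(n^{-1/2})$ if $\ell=\ell_2$. The log likelihood ratio of the new law to the old is $n^{-1/2}\sum\ell(X_i)-\frac12\|\ell\|^2+o_p(1)$. By Le Cam's third lemma (van der Vaart (1998), Chapters 6 and 7), the limit of $U_n$ becomes

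$$c+\sum_k\lambda_k\big[(Z_k+\langle\ell,e_k\rangle)^2-1\big].$$

Its variance has increased by $4\|R\ell\|^2$. But by equivariance $U_n$ has only been multiplied by $1$ or by $\exp(n^{-1/2})$, so its limit law is unchanged. □

Our equivariant statistics are roots $t$ of systems of the form

$$\int\Big[V(z)+\sum_{j=1}^r\eta_jb_j(z)\Big]dG(x)=0,\qquad\int[a_j(z)-\eta_j]\,dG(x)=0,\quad j=1,\dots,r. \tag{4.5}$$

With $z=x-t$ and $r=0$ this is Jaeckel's equation.

**LEMMA 5.** *Let $a_j,b_j\in\mathcal C$ be orthogonal to $\ell_1$.*

*(a) With $z=x-t$, a suitably selected root of (4.5) is a translation equivariant $(r+1)$-equation approximation to $T_L$, and*

$$Q_S[h]=Q_M[h]+\sum_{j=1}^r\langle a_j,h\rangle\langle b_j,h\rangle. \tag{4.6}$$

*(b) In the symmetric case, let the $a_j,b_j$ also be orthogonal to $\ell_2$, and let $\chi\in\mathcal C$ be even with $\langle\chi,\ell_2\rangle=1$. Put $z=(x-t)e^{-s}$ and adjoin the equation $\int\chi(z)\,dG(x)=0$. This gives a location-scale equivariant $(r+2)$-equation approximation, whose quadratic form is (4.6) plus $\langle d,h\rangle\langle\chi,h\rangle$.*

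For $r=0$, the kernel in (b) is the one anticipated in formula (4.42) of Boos (1977).

**PROOF.** Write the system as $\Psi_G(\theta)=0$, with $\theta=(t,\eta)$ or $(t,\eta,s)$. The orthogonality and parity assumptions give $\Psi_F(0)=0$ and $\dot\Psi_F(0)=-I$. Choose $\delta_0>0$ so that $\|\dot\Psi_F+I\|\le\frac14$ on the ball $|\theta|\le2\delta_0$.

The integrands and their first two derivatives in $\theta$ are bounded and continuous on this ball. Hence $\Psi_G$ and these derivatives converge uniformly to those of $\Psi_F$, both for $G=F_h$ as $\|h\|_\infty\to0$ and almost surely for $G=F_n$. Eventually, then, $\theta\mapsto\theta+\Psi_G(\theta)$ is a contraction of the ball into itself with constant $\frac12$. There is exactly one root in the ball, and it satisfies $|\theta|\le2|\Psi_G(0)|$.

To select this root equivariantly, first suppose that $G$ has the same median as $F$ and, in (b), the same interquartile range. Let $S(G)=t$ if there is exactly one root with $|\theta|\le\delta_0$, and let $S(G)=0$ otherwise. Extend $S$ by equivariance, using the median in (b) if the interquartile range is zero. The equations are equivariant and the quartiles of $G$ converge to those of $F$. So this rule eventually selects the root found above. In particular, (2.4) holds.

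Take $G$ and $\varepsilon$ as in Lemma 3. Both $v=\Psi_G(0)$ and $B=\dot\Psi_G(0)+I$ are $O(\varepsilon)$. Taylor's theorem gives

$$\theta=v+Bv+\tfrac12\ddot\Psi_F(0)(v,v)+o(\varepsilon^2).$$

In (a), the first coordinate of this relation is

$$t=\bar V+\overline{(1-V')}\;\bar V+\sum_j\bar b_j\bar a_j+\tfrac12\mathrm E\{V''(X)\}\bar V^2+o(\varepsilon^2),$$

because the mixed derivatives $-\mathrm E\,b_j'(X)$ vanish. This proves (4.6).

In (b), the term $Bv$ contributes in addition $-\overline{xV'}\,\bar\chi$, and the mixed derivative in $t$ and $s$ contributes $(1+\mathrm E\,XV''(X))\bar V\bar\chi$. The remaining second derivatives are $\mathrm E\{XV'(X)+X^2V''(X)\}$ and $-\mathrm E\,Xb_j'(X)$, which are zero. □

**THEOREM 3.** *Assume (S).*

*(a) For $m\ge1$, the error kernel of every translation equivariant $m$-equation approximation to $T_L$ dominates $Q_D^{(m-1)}$. A system as in Lemma 5(a) attains this kernel.*

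*(b) In the symmetric case, let $P_d$ be the orthogonal projection onto $d^\perp$, and put $A_d=P_dQ_DP_d$. For $m\ge2$, the error kernel of every location-scale equivariant $m$-equation approximation dominates $A_d^{(m-2)}$. A system as in Lemma 5(b) attains this kernel, with scale equation given by*

$$\chi=2\,Q_Dd/\|d\|^2. \tag{4.7}$$

*(c) The minimum variances in (a), in (b), and in Theorem 1 applied to $T_L$ are all positive. As $m\to\infty$, each is asymptotic to*

$$\frac{\gamma_+^4+\gamma_-^4}{6\pi^4m^3},\qquad\text{where}\quad\gamma_\pm=\int_0^1\left[\frac{\max(\pm J'(u),0)}{f(\xi_u)}\right]^{1/2}du. \tag{4.8}$$

**PROOF.** By Lemma 5(a) with $r=0$, $Q_D$ is the error kernel of an equivariant approximation. Hence $Q_D\ell_1=0$. The range of $Q_M$ lies in $\mathcal C$, and (4.2) gives $(Q_Lh)'=\frac12\Delta_h\,J'(F)$. So $Q_D$ maps $H$ into continuous functions, and maps continuous members of $H$ into $\mathcal C$. It follows that the eigenfunctions of $Q_D$ and of $A_d$ with nonzero eigenvalues lie in $\mathcal C$.

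(a) Let $E$ be given by Lemma 1. Since $E\subset V^\perp$, we have $R[h]=Q_L[h]=Q_D[h]$ on $E$. Both $R$ and $Q_D$ annihilate $\ell_1$, so their forms agree on

$$E'=E+\mathbb R\ell_1 .$$

Since $\langle V,\ell_1\rangle=1$, the function $\ell_1$ is not in $E$. Thus $E'$ has codimension at most $m-1$, and Lemma 2(a) gives the bound.

For attainment, apply Lemma 2(c) to $Q_D$ with $r=m-1$. The resulting $a_j,b_j$ lie in $\mathcal C$ and are orthogonal to $\ell_1$. By (4.6) the error kernel is $Q_D^{(m-1)}$.

(b) Apply Lemma 4 to the system of Lemma 5(b) with $r=0$ and any permitted $\chi$. Since $d$ is odd and $\ell_2$ is even,

$$Q_D\ell_2=\tfrac12\big(\langle\chi,\ell_2\rangle d+\langle d,\ell_2\rangle\chi\big)=\tfrac12d. \tag{4.9}$$

Now let $R$ be the error kernel of a location-scale equivariant $m$-equation approximation, and let $E'$ be as in (a). By (4.9) and $R\ell_2=0$, the forms $R$ and $Q_D$ agree on

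$$E''=(E'\cap d^\perp)+\mathbb R\ell_2=(E'+\mathbb R\ell_2)\cap d^\perp.$$

We claim that $E''$ has codimension at most $m-2$ in $d^\perp$. This is clear if $\ell_2\notin E'$. If $\ell_2\in E'$, polarization gives

$$\langle d,h\rangle=2Q_D[\ell_2,h]=2R[\ell_2,h]=0,\qquad h\in E'.$$

Then $E''=E'\subset d^\perp$, and the claim follows because $d\ne0$. Since the forms $Q_D$ and $A_d$ agree on $d^\perp$, Lemma 2(a) gives the bound.

For attainment, note that replacing $h(x)$ by $h(-x)$ changes the sign of both $Q_L[h]$ and $Q_M[h]$. Hence $Q_D$ maps odd functions to even ones. The function (4.7) is therefore even. It lies in $\mathcal C$, and $\langle\chi,\ell_2\rangle=1$ by (4.9). As in the derivation of (2.8),

$$Q_D[h]-A_d[h]=\langle d,h\rangle\langle\chi,h\rangle.$$

By (4.9), $d$ is orthogonal to $\ell_1$ as well as to $\ell_2$, and $A_d\ell_1=A_d\ell_2=0$. So the functions supplied by Lemma 2(c) for $A_d$, with $r=m-2$, meet the conditions of Lemma 5(b). The resulting error kernel is $A_d^{(m-2)}$.

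(c) The eigenvalues obey Weyl's law, whose short proof we recall. In terms of (3.2),

$$Q_L[h]=\int_0^1w\,y^2\,du,\qquad w(u)=-\frac{J'(u)}{2f(\xi_u)}.$$

First replace $w$ by a step function with values $w_i$ on intervals of lengths $l_i$. On the subspace where $y$ vanishes at the break points, the eigenvalues are $w_il_i^2/(\pi j)^2$, $j\ge1$. This subspace has finite codimension. By interlacing, the number of eigenvalues above $\lambda>0$ is therefore $\pi^{-1}\lambda^{-1/2}\int w_+^{1/2}+O(1)$, and similarly for the other sign.

Bracketing the continuous function $w$ between step functions and using the minimax principle, we obtain

$$k^2\lambda_k^\pm(Q_L)\to\gamma_\mp^2/(2\pi^2).$$

Each of $PQ_LP$, $Q_D$ and $A_d$ agrees with $Q_L$, as a form, on a subspace of codimension at most 2. By Lemma 2(a), used in both directions, their eigenvalues obey the same limit relation. Summing the squares gives (4.8). The minima are nonincreasing in $m$ and $\gamma_\pm>0$, so none of them is zero. □

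### 4.3. Step scores and trimmed means

Let $J$ be a trimmed step function with $p$ upward and $p'$ downward jumps. By (4.2), $Q_L$ has at most $p'$ positive and $p$ negative eigenvalues. Theorem 1 then gives $\sigma_m^2=0$ for $m=1+\max(p,p')$. Exact agreement requires $1+p+p'$ equations, as we now show. In this theorem $J$ need not be trimmed, and no smoothness is asked of the equations.

**THEOREM 4.** *Let $F$ and $J$ be as in Section 4.1. Let $r\le\infty$ be the number of points of $(0,1)$ in the support of $dJ$. Then $T_L$ is determined by $m$ equations at $F$ if and only if $m\ge r+1$.*

**PROOF.** Suppose that $r<\infty$, so that $J$ is a step function with jumps at $u_1,\dots,u_r$. If $\Delta_h(\xi_{u_i})=0$ for all $i$, then $F_h(x)$ and $F(x)$ always lie in a common interval on which $K$ is linear. By (4.1), $T_L(F_h)-T_L(F)=\int Vh\,dF$. Thus $r+1$ equations suffice, as is well known.

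Conversely, suppose that (2.4) holds for $T_L$. Let $H_c$ consist of the members of $H_b$ with compact support, and put $E=\{h\in H_c:\int\psi h\,dF=0\}$. This subspace has codimension at most $m$ in $H_c$. The functions $\Delta_h$, $h\in H_c$, have compact support, and they include every continuously differentiable function with compact support.

We first show that $r$ is finite. For a given $h\in H_c$, the differences $T_L(F_{th})-T_L(F)$ involve $J$ only on a compact subinterval of $(0,1)$. So Lemma 3 applies and gives

$$\int\Delta_h(\xi_u)^2\,d\nu(u)=0\quad\text{for }h\in E,\qquad\text{where } d\nu(u)=dJ(u)/f(\xi_u). \tag{4.10}$$

If $r=\infty$, choose $2m+1$ disjoint open intervals meeting the support of $\nu$. Each carries a smooth $y_i$ of compact support with $\int y_i^2\,d\nu\ne0$, since otherwise polarization would make $\nu$ vanish there. At least $m+1$ of these integrals have the same sign. Some nonzero combination $y$ of the corresponding $y_i$ has $h=y'\circ F\in E$. This contradicts (4.10).

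Thus $J$ is a step function, with jumps at $u_1,\dots,u_r$, say. We next show that the corresponding quantiles cannot move within $E$. Let $h,g\in E$ with $\|h\|_\infty<\delta$. Then $T_L(F_{h+sg})$ is constant for small $s$. Since $K$ is Lipschitz and $F_h$ is strictly increasing, we may differentiate (4.1) under the integral sign to get

$$\int J(F_h(x))\,\Delta_g(x)\,dx=0. \tag{4.11}$$

Let $N$ be the space of locally integrable $\phi$, modulo null functions, such that $\int\phi\,\Delta_g\,dx=0$ for all $g\in E$. A function satisfying this for all $g\in H_c$ is zero. So $N$ embeds in the dual of $H_c/E$, and $\dim N\le m$.

By (4.11), all the step functions $J\circ F_h$, with $h\in E$ and $\|h\|_\infty<\delta$, lie in $N$. They are therefore linear combinations of finitely many of their number. Hence their jump points $F_h^{-1}(u_i)$ all belong to one finite set. But $s\mapsto F_{sh}^{-1}(u_i)$ is continuous on $[0,1]$, so it is constant. Thus $\Delta_h(\xi_{u_i})=0$, and by scaling this holds for every $h\in E$.

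Together with (4.11) at $h=0$, this shows that the $r+1$ linear functionals

$$g\mapsto\Delta_g(\xi_{u_1}),\quad\dots,\quad g\mapsto\Delta_g(\xi_{u_r}),\quad g\mapsto\int J(F(x))\,\Delta_g(x)\,dx$$

vanish on $E$. They are linearly independent on $H_c$, being given by $r$ distinct point masses and a nonzero absolutely continuous measure. Therefore $r+1\le m$. □

Frongillo and Kash (2021) define the elicitation complexity of $T$, relative to identifiable functionals, as the least $m$ such that $T$ is a function of some $\theta(G)\in\mathbb R^m$ with two properties. First, $\theta(G)$ uniquely minimizes an expected loss. Second, each level set of $\theta$ is the solution set of $m$ equations $\int\psi(x,\theta)\,dG(x)=0$.

**COROLLARY.** *Let $0<\alpha<\beta<1$. On the class of continuous strictly increasing d.f.'s, the trimmed mean $(\beta-\alpha)^{-1}\int_\alpha^\beta G^{-1}(u)\,du$, also called range value at risk, has elicitation complexity exactly three in this sense.*

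**PROOF.** The class contains every $F_h$, so Theorem 4 with $r=2$ gives the lower bound. The trimmed mean and its two quantiles together have both required properties (Fissler and Ziegel (2020), Proposition 3.1 and Theorem 3.2). □

**EXAMPLE.** Let $T_L$ be the $\alpha$-trimmed mean and let $F$ be symmetric about 0. Put $\xi=\xi_{1-\alpha}$ and $\tau=\int_{-\xi}^\xi x^2\,dF$. By (4.2),

$$Q_L[h]=\frac{\langle a,h\rangle\langle b,h\rangle}{2(1-2\alpha)f(\xi)},$$

where $a=I(|x|\le\xi)-(1-2\alpha)$ and $b=I(x\le-\xi)-I(x>\xi)$. The function $a$ is orthogonal to $b$ and to $V$. Also $\|a\|^2=2\alpha(1-2\alpha)$ and $\|Pb\|^2=2\alpha\tau/(\tau+2\alpha\xi^2)$. Hence

$$\sigma_1^2=\frac{\alpha^2}{(1-2\alpha)f(\xi)^2}\cdot\frac{\tau}{\tau+2\alpha\xi^2}>0,\qquad\sigma_2^2=0 .$$

Here there is even a two-equation scheme that does not depend on the symmetric $F$. Let $(t,s)=(0,\xi)+O_p(n^{-1/2})$ satisfy

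$$\sum_i\max(-s,\min(s,X_i-t))=0,\qquad\#\{i:|X_i-t|\le s\}=n(1-2\alpha)+O(1).$$

Put $u_\pm=F_n(t\pm s)$. Writing the first equation as an integral over the quantiles of $F_n$ gives

$$(1-2\alpha)(T_L(F_n)-t)=\int_\alpha^{u_-}[F_n^{-1}(u)-(t-s)]\,du+\int_{u_+}^{1-\alpha}[F_n^{-1}(u)-(t+s)]\,du .$$

By the linearization used in Lemma 3, the right side is

$$\frac{(1-\alpha-u_+)^2-(u_--\alpha)^2}{2f(\xi)}+o_p(n^{-1}).$$

The second equation gives $u_+-u_-=1-2\alpha+O(n^{-1})$, so $T_L(F_n)-t=o_p(n^{-1})$.

Thus every one-equation approximation to the trimmed mean leaves a random error of order $n^{-1}$. Huber's equation with a suitable simultaneous scale reduces the error to $o_p(n^{-1})$. By Theorem 4, no two equations reproduce the functional near $F$.
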